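# Is It Optimal to Search with the Prior? Tight Regret Bounds for Sequential Subspace Search in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential subspace search optimises a functional over random subspaces spanned by draws from a Gaussian process that expresses the experimenter's beliefs about the solution. We ask whether an experimenter whose beliefs are correct should use them, or whether some other covariance would do better. For a class of smooth concave functionals, with no finite effective dimension assumed, we prove a regret lower bound that holds for every covariance, subspace dimension and horizon. The true prior attains this bound up to a factor depending only on a condition number and a spectral ratio. Conversely, a covariance that competes with the prior on all objectives must be equivalent to it on a subspace of finite codimension. For Matérn priors we obtain the exact order of the regret, jointly in the horizon and the subspace dimension.

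## 1 Introduction

Many design problems, such as choosing a temperature profile or a learning-rate schedule, have a function as their unknown. The $S^3$-BFO algorithm of Shilton et al. (2020) attacks them by repeatedly drawing $d$ functions from $\mathcal{GP}(0,\kappa)$ and optimising over the affine subspace they span through the current solution. The covariance $\kappa$ is meant to describe the optimum, and in their simulations it is set to the covariance $k$ from which the optimum was drawn. However, their regret bound, which extends that of LineBO (Kirschner et al., 2019), needs a finite effective dimension and does not display any dependence on $\kappa$. So it cannot say whether $\kappa=k$ is a good choice. Nor is this obvious, since after one iteration the algorithm is searching for a residual that no longer follows the prior.

The closest work concerns least squares. Berthier et al. (2020) analyse noiseless stochastic gradient descent with one direction per step. They show that its convergence exponent is limited by the regularity of both the optimum and the directions, and note that in Sobolev interpolation the best exponent arises when these match. Their lower bounds hold along a subsequence, with an arbitrarily small loss in the exponent. Sharper least-squares results cover averaged iterates (Zou et al., 2021), high-dimensional power-law limits (De Sa et al., 2026), and the effect of block size on linear rates (Dereziński and Rebrova, 2022). For general convex objectives, Stich et al. (2012) bound the convergence of line search along Gaussian directions, with rates that depend on the ambient dimension. In Hilbert space, Griebel and Oswald (2017) and Peixoto et al. (2025) give upper bounds for different update rules. To our knowledge, no earlier result compares the prior with all other covariances, or gives matching bounds for exact subspace optimisation of non-quadratic functionals.

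In this paper we do both. The results are non-asymptotic, the competing covariance is unrestricted, and the constants do not depend on $d$.

Our approach is to track the error in a regularised version of the norm defined by $\kappa$. Norms of this kind are used by Berthier et al., but here the update is nonlinear in the error. We control it by applying Gaussian integration by parts (Stein, 1981) to the optimal step length, one search direction at a time.

### 1.1 Notation

For a random scalar, vector or operator $X$ we write $\|X\|_{(p)}=(\mathbb E\|X\|^p)^{1/p}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $c$ involve positive constants depending only on the condition number $\rho$ defined below, unless stated otherwise. Eigenvalues are listed in decreasing order.

## 2 Problem Statement

We consider the maximisation over $g\in L_2(\mathbb A)$ of

$$f(g)=f(g^*)-F\big(\Phi(g-g^*)\big).\tag{1}$$

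Here $\Phi$ is a fixed bounded linear map into a separable Hilbert space $\mathcal H$, and $F\in\mathcal F_\rho$. This means that $F$ is $1$-strongly convex, has a $\rho$-Lipschitz gradient, and has minimum $F(0)=0$.

Every continuous concave quadratic with a maximiser has this form, with $\rho=1$. So does $-\int\psi(g-g^*)$ when $1\le\psi''\le\rho$ and $\psi(0)=\psi'(0)=0$. The effective dimension of $f$ in the sense of Shilton et al. is the rank of $\Phi$, which may be infinite.

The pair $(F,g^*)$ may be random, and is independent of the algorithm's draws. We assume $g^*\sim\mathcal{GP}(0,k)$, although only its second moments are used.

## 3 Background

### 3.1 Covariance Operators

Let $C_\kappa$ and $C_k$ be the covariance operators of $\kappa$ and $k$ on $L_2(\mathbb A)$, assumed trace class. Put

$$C=\Phi C_\kappa\Phi^*,\qquad \Sigma=\Phi C_k\Phi^*.$$

Their eigenvalues are $\lambda_j$ and $\mu_j$ respectively, and $(\phi_j)$ is an orthonormal eigenbasis of $C$. For a positive trace-class operator $A$, let $T_n(A)$ be the sum of its eigenvalues after the first $n$, and define the spectral ratio

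$$\theta(A)=T_{\lfloor d/40\rfloor}(A)\,/\,T_{21d}(A).$$

This is finite whenever $\operatorname{rank}A>21d$. It is bounded uniformly in $d$ for polynomially decaying spectra. We have not optimised the numerical constants.

### 3.2 Partial Minimisation

We use some standard facts about $F\in\mathcal F_\rho$. First, $\frac12\|e\|^2\le F(e)\le\frac\rho2\|e\|^2$, $\|\nabla F(e)\|\le\rho\|e\|$ and $\langle\nabla F(e),e\rangle\ge F(e)$.

Next, let $L$ be a finite-dimensional subspace with orthogonal projection $P_L$, and let $e_L$ minimise $F$ on $e+L$. For all $y\in e+L$,

$$\begin{gathered}\|e-e_L\|^2\le\|P_L\nabla F(e)\|^2\le2\rho\,(F(e)-F(e_L)),\\ \|y-e_L\|^2\le2\,(F(y)-F(e_L)).\end{gathered}\tag{2}$$

The function $F_L(e)=F(e_L)$ depends only on the component of $e$ in $L^\perp$ and belongs to $\mathcal F_\rho$ on $L^\perp$. Its gradient is $\nabla F_L(e)=\nabla F(e_L)\in L^\perp$.

## 4 Method

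We study the outer loop of $S^3$-BFO without a norm constraint. The inner loop is exact until Section 5.4.

> **Algorithm 1.** Set $g_0=0$. For $s=0,1,\ldots$:
> 1. Draw $d$ independent functions from $\mathcal{GP}(0,\kappa)$.
> 2. Let $g_{s+1}$ maximise $f$ over $g_s$ plus their span.

The error $e_s=\Phi(g_s-g^*)$ then evolves by minimising $F$ over $e_s+\operatorname{ran}H_s$. Here $H_s:\mathbb R^d\to\mathcal H$ has independent $\mathcal N(0,C)$ columns. The simple and cumulative regrets are

$$r_s(\kappa)=\mathbb EF(e_s),\qquad R_S(\kappa)=\sum_{s=1}^S r_s(\kappa).$$

Rescaling $\kappa$ does not change the algorithm.

## 5 Convergence Analysis

### 5.1 Regret for a Fixed Optimum

Suppose $\operatorname{rank}C\ge20d$. Let $H$ be distributed as $H_s$, and let $\tau=\mathbb E\operatorname{tr}(H^*H)^{-1}$, which is finite by (4) below. For a horizon $S\geq1$ define

$$W=(\tau C+1/S)^{-1},\qquad V(e)=\langle e,We\rangle,\qquad N=\operatorname{tr}(\tau CW).$$

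Thus $N$ is the effective dimension of the *search covariance*, in the sense of ridge regression (Caponnetto and De Vito, 2007). Let $Q$ project away from $\phi_1,\ldots,\phi_{20d}$. With $m=\lfloor d/20\rfloor$, put

$$J(e)=\sum_{j\le m}\frac{\langle e,\phi_j\rangle^2}{\tau\lambda_j}+\sum_{j>m}\langle e,\phi_j\rangle^2.$$

**Theorem 1.** *Fix $F\in\mathcal F_\rho$ and $e_0$, and let $\operatorname{rank}C\ge20d$.*

*(a) With no further assumption on $C$,*
$$\sum_{s=0}^{S-1}\mathbb EF(e_s)\gtrsim V(e_0)+\frac Nd\|Qe_0\|^2.$$

*(b) If $\theta(C)<\infty$, then*
$$\sum_{s=1}^{S}\mathbb EF(e_s)\lesssim V(e_0)+\theta(C)^4\Big(1+\frac Nd\Big)J(e_0).$$

The proofs of all theorems are in the supplementary sections.

The term $V(e_0)$ is the cost of searching too rarely in directions where the optimum lies. The second term arises because every step also creates error, in each direction that the draws contain, and this error must later be removed. For fixed $C$, $d$ and $e_0$ with $\theta(C)<\infty$ and $Qe_0\ne0$, the two bounds have the same order in $S$.

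### 5.2 Optimality of the Prior

Define

$$\gamma=\frac{T_{21d}(\Sigma)}d,\qquad B_S(\Sigma)=\sum_{j}\min(\gamma,S\mu_j).$$

**Theorem 2.** *For every objective (1), all $d,S\geq1$, and every covariance $\kappa$,*
$$R_S(\kappa)\gtrsim B_S(\Sigma).$$
*If $\theta(\Sigma)<\infty$, then $R_S(k)\lesssim\theta(\Sigma)^5B_S(\Sigma)$. In particular,*
$$R_S(k)\lesssim\theta(\Sigma)^5\,\inf_\kappa R_S(\kappa).$$

The competitor may be tuned to $\Phi$, $d$ and $S$, and need not share eigenfunctions with $k$. The choice $\kappa=k$ requires no tuning.

The reason for the result is visible in one coordinate. After rescaling so that the two spectra are comparable, the two terms of Theorem 1 contribute $(\mu+\lambda)/(\lambda+1/S)$. This is at least $\mu/(\mu+1/S)$ for every $\lambda$, and $\lambda=\mu$ loses only a factor of two.

If $\Sigma$ has infinite rank then $B_S\to\infty$. So no covariance gives summable regret, and none gives $r_s=O(s^{-1-\delta})$ for any $\delta>0$, however smooth the optimum is.

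### 5.3 Other Near-Optimal Covariances

**Theorem 3.** *Let $\Lambda\ge1$.*

*(a) If $\Lambda^{-1}bC_k\preceq C_\kappa\preceq bC_k$ for some $b>0$, then $R_S(\kappa)\lesssim\Lambda^6\theta(\Sigma)^5B_S(\Sigma)$ for every objective (1) with $\theta(\Sigma)<\infty$.*

*(b) Let $L_2(\mathbb A)$ be infinite-dimensional and $C_k$ injective. Suppose $R_S(\kappa)\le\Lambda R_S(k)$ for all $S$ and all objectives $-\frac12\|\Phi(g-g^*)\|^2$ with $\operatorname{rank}\Phi=42d$. Then, for some $b>0$ and an absolute constant $c$,*
$$(c\Lambda)^{-1}bC_k\preceq C_\kappa\preceq bC_k$$
*as quadratic forms on a subspace of codimension less than $42d$.*

### 5.4 Inner-Loop Error

**Theorem 4.** *Suppose each inner loop returns a point of its affine subspace whose expected suboptimality on that subspace is at most $\epsilon$, given the objective, the past and the subspace. Then*
$$B_S(\Sigma)\lesssim R_S(\kappa)+S^3\epsilon\ \text{ for every }\kappa,\qquad R_S(k)\lesssim\theta(\Sigma)^5B_S(\Sigma)+\theta(\Sigma)^3S^3\epsilon.$$

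## 6 Examples

In the first three examples $\Phi=I$, which includes the blind function matching experiment of Shilton et al. Constants may also depend on $k$.

### 6.1 Matérn Priors

A Matérn-$\nu$ prior on $[0,1]^D$ has $\mu_j\asymp j^{-a}$ with $a=1+2\nu/D$ (Santin and Schaback, 2016). Then $\gamma\asymp d^{-a}$ and $\theta(\Sigma)\asymp1$. Theorem 2 gives, uniformly in $d$ and $S$,

$$R_S(k)\asymp\inf_\kappa R_S(\kappa)\asymp d^{1-a}S^{1/a}.$$

Since $r_s$ is non-increasing, $(R_{nS}-R_S)/(nS)\le r_S\le R_S/S$. Taking $n$ to be a large constant gives the simple regret:

$$r_S(k)\asymp d^{-2\nu/D}\,S^{-2\nu/(2\nu+D)}.$$

Matérn covariances with equal $\nu$ have comparable spectral densities. By Theorem 3(a), a wrong length-scale therefore costs only a constant factor. Different values of $\nu$ give different eigenvalue decay, so by Theorem 3(b) the cost of a wrong smoothness is unbounded over objectives and horizons.

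### 6.2 Mismatched Smoothness

Suppose $C$ and $\Sigma$ share their ordered eigenfunctions, with $\mu_j\asymp j^{-a}$ and $\lambda_j\asymp j^{-b}$ for $a,b>1$. For fixed $d$ and $\kappa$, averaging Theorem 1 over $e_0$ gives, as $S\to\infty$,

$$R_S(\kappa)\asymp S^{\max(1,\;b-a+1)/b}.$$

The exponent has its unique minimum at $b=a$.

### 6.3 Squared-Exponential Priors

On an interval, $\log(1/\mu_j)\asymp j\log j$ for large $j$ (Widom, 1964). For fixed $d$ it follows that $R_S(k)\asymp\inf_\kappa R_S(\kappa)\asymp\log S/\log\log S$ as $S\to\infty$. Here $\theta(\Sigma)$ is finite but can be very large.

### 6.4 The Spectral Ratio Cannot Be Removed

Take $d=S=1$, $F=\frac12\|\cdot\|^2$ and $\Sigma=\operatorname{diag}(1,\delta,\ldots,\delta)$ on $\mathbb R^{30}$ with $\delta$ small, so that $\theta(\Sigma)\asymp1/\delta$. Searching along the first axis has regret $29\delta/2$. Searching with the prior has regret at least

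$$\tfrac12\,\mathbb E\frac{\delta\chi^2_{29}}{\chi^2_1+\delta\chi^2_{29}}\gtrsim\sqrt\delta,$$

with independent chi-squared variables. So a factor $\theta^{1/2}$ is unavoidable in the last inequality of Theorem 2.

## 7 Conclusion

We have shown that sampling from the true prior is the best way to run sequential subspace search on the class (1), up to factors depending on $\rho$ and $\theta$. Any covariance that does comparably well on all objectives is equivalent to the prior outside finitely many directions. Our bounds count outer iterations rather than noisy evaluations, and they compare covariances that stay fixed during a run. We have not treated non-concave objectives, and the sharp power of $\theta$ remains open.

## References

- R. Berthier, F. Bach, P. Gaillard (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. arXiv:2006.08212.
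- A. Caponnetto, E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- C. De Sa, T. D. Ahle, Y. Bulatov, C. Ré (2026). Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
- M. Dereziński, E. Rebrova (2022). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585.
- M. Griebel, P. Oswald (2017). Stochastic subspace correction in Hilbert space. arXiv:1712.02111.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.
- J. Kirschner, M. Mutný, N. Hiller, R. Ischebeck, A. Krause (2019). Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. *ICML*.
- C. Peixoto, D. Csillag, B. da Costa, Y. Saporito (2025). Random gradient-free optimization in infinite dimensional spaces. arXiv:2512.20566.
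- G. Santin, R. Schaback (2016). Approximation of eigenfunctions in kernel-based spaces. *Adv. Comput. Math.* 42.
- A. Shilton, S. Gupta, S. Rana, S. Venkatesh (2020). Sequential subspace search for functional Bayesian optimization incorporating experimenter intuition. arXiv:2009.03543.
- C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- S. Stich, C. Müller, B. Gärtner (2012). Variable metric random pursuit. arXiv:1210.5114.
- H. Widom (1964). Asymptotic behavior of the eigenvalues of certain integral equations II. *Arch. Rational Mech. Anal.* 17.
- D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade (2021). Benign overfitting of constant-stepsize SGD for linear regression. *COLT*.

## 8 Supplementary: Preliminary Results

The first lemma is a routine consequence of known bounds for Gaussian matrices.

**Lemma 1.** *Let $z_j\sim\mathcal N(0,I_n)$ be independent, let $0\le\pi_j\le b$ have finite sum $\bar\pi$, and put $A=\sum_j\pi_jz_jz_j^{\rm T}$. Then $\|A\|_{(8)}\lesssim\bar\pi+nb$. If $\bar\pi\ge20nb>0$, then $\|A^{-1}\|_{(8)}\lesssim1/\bar\pi$.*

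**Proof:** Scale so that $b=1$. Both $\mathbb E\|A\|^8$ and $\mathbb E\|A^{-1}\|^8$ are convex and monotone in the weights. For finitely many weights and integer $r$, the polytope $\{0\le\pi_j\le1,\ \sum\pi_j=r\}$ has $0/1$ vertices. By truncation it therefore suffices to treat $A=\Gamma\Gamma^{\rm T}$ with $\Gamma$ an $n\times r$ standard Gaussian matrix. We take $r=\lceil\bar\pi\rceil$ for the first claim and $r=\lceil\bar\pi\rceil-1$ for the second.

The first claim is the standard bound $\|\Gamma\|_{(16)}\lesssim\sqrt r+\sqrt n$. For the second, Halko et al. (2011, Proposition 10.4) show that for $n\ge2$, $r\ge n+4$ and $x\ge1$,

$$\Pr\Big(\|\Gamma^\dagger\|\ge\frac{\mathrm e\sqrt r}{r-n+1}\,x\Big)\le x^{-(r-n+1)}.$$

If $n=1$ we first add a row, which can only increase $\|\Gamma^\dagger\|$. In all cases $r-n+1\ge\max(18,r/2)$, so $\|\Gamma^\dagger\|_{(16)}\lesssim r^{-1/2}$. $\blacksquare$

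For the rest of this section and the next, $\operatorname{rank}C\ge20d$. Write $H^*\phi_j=\sqrt{\lambda_j}\,z_j$ with independent $z_j\sim\mathcal N(0,I_d)$, and set

$$G=H^*H=\sum_j\lambda_jz_jz_j^{\rm T},\qquad\lambda_*=\lambda_{20d},\qquad C_*=\min(C,\lambda_*),\qquad\alpha=\operatorname{tr}C_*.$$

Since $\alpha\ge20d\lambda_*$, Lemma 1 gives

$$\|G^{-1}\|_{(8)}\lesssim1/\alpha,\qquad\|QH\|_{(16)}\lesssim\sqrt\alpha,\tag{3}$$

and hence

$$\tau\lesssim d/\alpha.\tag{4}$$

**We now rescale $C$ so that $\tau=1$.** Then $\alpha\lesssim d$ and $N\le20d+S\alpha\lesssim dS$. The matrix $M=H^*WH$ has the form in Lemma 1, with weights $\lambda_j/(\lambda_j+1/S)\le1$ summing to $N$.

Consider one step from a fixed point $e$ to $e'=e-u$, where $u=Ht$. Note that $V(u)=t^{\rm T}Mt$. Let $h_1,\ldots,h_d$ be the columns of $H$, let $L=\operatorname{span}(h_2,\ldots,h_d)$, and let $\mathbb E_L$ denote expectation given $h_2,\ldots,h_d$. Put

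$$x=(I-P_L)h_1,\qquad\omega=\|x\|^{-2}=(G^{-1})_{11},\qquad\omega_L=\mathbb E_L\omega,\qquad w_L=\nabla F(e_L).$$

By exchangeability, $\mathbb E\omega=1/d$ and $\mathbb E\langle y,u\rangle=d\,\mathbb E[t_1\langle h_1,y\rangle]$ for fixed $y$. Also $t_1x=(I-P_L)u$, and $t_1$ minimises $F_L(e-t_1x)$. So by (2),

$$|t_1|\sqrt\omega\le\omega\min(\|u\|,\|w_L\|).\tag{5}$$

The next lemma says that the mean step behaves like a gradient step preconditioned by $C$.

**Lemma 2.** *For any $y$ determined by $h_2,\ldots,h_d$, there is $\sigma\in[1/\rho,1]$, also determined by them, such that*
$$\Big|\,\mathbb E_L[t_1\langle h_1,y\rangle]-\sigma\,\omega_L\langle w_L,Cy\rangle\Big|\le2\rho\,\|Cy\|\;\mathbb E_L\big[|t_1|\sqrt\omega\big].$$

**Proof:** Fix $h_2,\ldots,h_d$. We may assume $Cy\neq0$. Put $\delta=(I-P_L)Cy$, regard $t_1$ as a function of $x\ne0$, and let $\tilde t$ be its value at $x+\eta\delta$. Define

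$$p_0=e-t_1x,\qquad p_1=e-\tilde tx,\qquad p_2=e-\tilde t(x+\eta\delta).$$

The optimality conditions are $\langle\nabla F_L(p_0),x\rangle=0=\langle\nabla F_L(p_2),x+\eta\delta\rangle$. They give

$$\langle\nabla F_L(p_0)-\nabla F_L(p_1),x\rangle=\eta\langle\nabla F_L(p_2),\delta\rangle+\langle\nabla F_L(p_2)-\nabla F_L(p_1),x\rangle.$$

The left side equals $b(\tilde t-t_1)\|x\|^2$ for some $b\in[1,\rho]$. On the right,

$$\|\nabla F_L(p_2)-w_L\|\le\rho|\tilde t|\,\|x+\eta\delta\|,\qquad\|\nabla F_L(p_2)-\nabla F_L(p_1)\|\le\rho|\eta\tilde t|\,\|\delta\|.$$

Since $|\tilde t|\le\|w_L\|/\|x+\eta\delta\|$, the function $t_1$ is locally Lipschitz along lines in direction $\delta$ that miss the origin. Moreover, its derivative $\partial_\delta t_1$, where it exists, lies within $2\rho\|\delta\||t_1|\sqrt\omega$ of the interval

$$\{\sigma\omega\langle w_L,\delta\rangle:1/\rho\le\sigma\le1\}.$$

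By (5) and (3), this derivative is integrable.

Now write $h_1=\langle h_1,y\rangle Cy/\langle y,Cy\rangle+h'$, with $h'$ independent of $\langle h_1,y\rangle$. The covariance of $(I-P_L)h'$ has rank at least two, so for almost every $h'$ the line traced by $x$ misses the origin. One-dimensional Gaussian integration by parts gives $\mathbb E_L[t_1\langle h_1,y\rangle]=\mathbb E_L\partial_\delta t_1$. To finish, use $\langle w_L,\delta\rangle=\langle w_L,Cy\rangle$ and $\|\delta\|\le\|Cy\|$. $\blacksquare$

Let $\Pi=I-Q$, and let $F_\Pi$ be the partial minimum of $F$ over $\operatorname{ran}\Pi$. The next lemma shows that progress outside the leading $20d$ directions necessarily creates new error.

**Lemma 3.** *If $N\ge20d$, then $F_\Pi(e)-\mathbb EF_\Pi(e')\lesssim(d/N)\,\mathbb EV(u)$.*

**Proof:** Let $\beta=d^{-1/2}\|t\|_{(4/3)}$. Exchangeability and concavity give $\|t_1\|_{(4/3)}\le\beta$. By Hölder's inequality and (3),

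$$\sqrt{\lambda_*}\;\mathbb E\big[|t_1|\sqrt\omega\big]\lesssim\sqrt{\lambda_*/\alpha}\;\beta\le\beta.\tag{6}$$

Let $\zeta=\|C_*^{1/2}w_L\|$. Apply Lemma 2 with $y=\min(1,\lambda_*/C)\,w_L$, so that $Cy=C_*w_L$. Then $\langle w_L,Cy\rangle=\zeta^2$, $\langle y,Cy\rangle\le\zeta^2$ and $\|Cy\|\le\sqrt{\lambda_*}\,\zeta$. Bounding $\mathbb E_L[t_1\langle h_1,y\rangle]$ by Hölder's inequality, we obtain

$$\omega_L\zeta\lesssim\big(\mathbb E_L|t_1|^{4/3}\big)^{3/4}+\sqrt{\lambda_*}\;\mathbb E_L\big[|t_1|\sqrt\omega\big].$$

By Jensen's inequality and (6),

$$\mathbb E[\omega\zeta]=\mathbb E[\omega_L\zeta]\lesssim\beta.\tag{7}$$

Next let $p=\nabla F_\Pi(e)$ and $p_L=\nabla F_\Pi(e_L)$, both in $\operatorname{ran}Q$. By (2), $p_L=\nabla F(e_L-v)$ with $\|v\|\le\|\Pi w_L\|\le\zeta/\sqrt{\lambda_*}$. Therefore $\|C_*^{1/2}p_L\|\le(1+\rho)\zeta$. Also

$$\|p-p_L\|\le\rho\|Q(e-e_L)\|\le\rho\big(\|QH\|\|t\|+\|e_L-e'\|\big).$$

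By (2) and the smoothness of $F_L$ along $x$,

$$\|e_L-e'\|^2\le2\big(F_L(e)-F_L(e-t_1x)\big)\le\rho\,t_1^2/\omega.$$

Since $C^{1/2}p=C_*^{1/2}p$, these bounds combine to give

$$\|C^{1/2}p\|\lesssim\zeta+\sqrt{\lambda_*}\,\|QH\|\|t\|+\sqrt{\lambda_*}\,|t_1|/\sqrt\omega.$$

Multiply by $\omega$ and take expectations. The left side becomes $\|C^{1/2}p\|/d$. The first and third terms on the right are $\lesssim\beta$ by (7) and (6). By (3), the second is at most

$$\sqrt{\lambda_*}\,\|\omega\|_{(8)}\|QH\|_{(8)}\sqrt d\,\beta\lesssim\sqrt{d\lambda_*/\alpha}\;\beta\le\beta.$$

So $\|C^{1/2}p\|\lesssim d\beta$. Convexity and Hölder's inequality now give

$$F_\Pi(e)-\mathbb EF_\Pi(e')\le d\,\mathbb E[t_1\langle h_1,p\rangle]\lesssim d\beta\,\|C^{1/2}p\|\lesssim d^2\beta^2.$$

Finally, $\|t\|^2\le\|M^{-1}\|V(u)$. Hölder's inequality and Lemma 1 therefore give $d\beta^2\le\|M^{-1}\|_{(2)}\,\mathbb EV(u)\lesssim\mathbb EV(u)/N$. $\blacksquare$

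## 9 Supplementary: Proof of Theorem 1

Both parts start from the identity

$$V(e')=V(e)-2\langle We,u\rangle+V(u).\tag{8}$$

### 9.1 Lower Bound

Apply Lemma 2 with $y=We$. Using (5), $\|CWe\|\le\|e\|$ and $\|w_L\|\lesssim\sqrt{F(e)}$, we get $|\mathbb E\langle We,u\rangle|\lesssim F(e)$. Hence

$$\mathbb EV(e')\ge V(e)+\mathbb EV(u)-cF(e).$$

Let $\bar R=\sum_{s<S}\mathbb EF(e_s)$ and $u_s=e_s-e_{s+1}$. Since $F(e_s)$ is non-increasing, $\mathbb EV(e_S)\le2S\,\mathbb EF(e_S)\le2\bar R$. Summing over $s<S$ gives

$$V(e_0)+\sum_{s<S}\mathbb EV(u_s)\lesssim\bar R.$$

If $N<20d$, then $(N/d)\|Qe_0\|^2\le40F(e_0)\le40\bar R$. Otherwise, sum Lemma 3 over $s<S$ and use $N/d\lesssim S$ to obtain

$$\frac N{2d}\|Qe_0\|^2\le\frac NdF_\Pi(e_0)\lesssim\sum_{s<S}\mathbb EV(u_s)+S\,\mathbb EF(e_S)\lesssim\bar R.$$

This proves (a). $\square$

### 9.2 Upper Bound

Write $\theta=\theta(C)$, $\ell=\lfloor d/40\rfloor$ and $T=T_\ell(C)$. Then $T=\theta\,T_{21d}(C)\le\theta\alpha$.

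The matrix $G$ is a rank-$\ell$ perturbation of $\sum_{j>\ell}\lambda_jz_jz_j^{\rm T}$. So the sum of its $d-\ell$ smallest eigenvalues has mean at most $dT$. The Cauchy–Schwarz and Jensen inequalities give $1=\tau\ge(d-\ell)^2/(dT)$. With (3) and (4), this yields

$$d/2\le T\lesssim\theta d,\qquad\|G^{-1}\|_{(8)}\lesssim\theta/d.\tag{9}$$

For a single step, put $w=\nabla F(e)$ and $\Delta=F(e)-F(e')$, and let $P$ project onto $\operatorname{ran}H$. By (2), $\|u\|^2\le\|Pw\|^2\le2\rho\Delta$.

**The error created by a step.** Let $q=\langle w,\min(C,1)w\rangle$. Split $w=w'+w''$ according to whether $\lambda_j>1$ or $\lambda_j\le1$. Then

$$\|Pw\|^2\le2\|w'\|^2+2\|G^{-1}\|\,\|H^*w''\|^2,$$

where $H^*w''\sim\mathcal N(0,\langle w'',Cw''\rangle I_d)$. So (9) gives $\|Pw\|_{(4)}^2\lesssim\theta q$.

We next bound $q$ by the expected decrease. The symmetries $z_j\mapsto-z_j$ show that $\mathbb EP$ is diagonal in the basis $(\phi_j)$. Fix $j$, and let $v$ be the projection of $z_j$ onto the orthogonal complement of $\{z_i:i\le\ell,\ i\ne j\}$. Then $X=\|v\|^2$ is chi-squared with at least $d-\ell$ degrees of freedom.

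We have $\langle Hv,\phi_j\rangle^2=\lambda_jX^2$. Given $v$, the other squared coordinates of $Hv$ have total mean at most $TX$. Since $P_{jj}\ge\langle Hv,\phi_j\rangle^2/\|Hv\|^2$, Jensen's inequality and (9) give

$$\mathbb EP_{jj}\ge\mathbb E\frac{\lambda_jX}{\lambda_jX+T}\gtrsim\frac{\min(\lambda_j,1)}\theta.$$

Thus $q\lesssim\theta\,\mathbb E\|Pw\|^2\lesssim\theta\,\mathbb E\Delta$.

Now $V(u)\le\|M\|\|G^{-1}\|\|Pw\|^2$. By Hölder's inequality, Lemma 1 and (9),

$$\mathbb EV(u)\lesssim\theta^3(1+N/d)\,\mathbb E\Delta.\tag{10}$$

**The mean step.** By (2), $\|w_L-w\|\le\rho\|e-e_L\|\lesssim\sqrt\Delta$. By (5), $|t_1|\sqrt\omega\lesssim\omega\sqrt\Delta$. Lemma 2 with $y=We$ therefore gives, for some $\bar\sigma\in[1/\rho,1]$,

$$\mathbb E\langle We,u\rangle\ge\bar\sigma\langle w,CWe\rangle-c\,\|e\|\,d\,\mathbb E\big[\omega\sqrt\Delta\big].$$

By (9), $d\,\mathbb E[\omega\sqrt\Delta]\lesssim\theta\sqrt{\mathbb E\Delta}$. Also $CW=I-W/S$ and $\|We\|^2\le SV(e)$, so

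$$\langle w,CWe\rangle\ge F(e)-c\sqrt{F(e)V(e)/S}.$$

Young's inequality now gives

$$\mathbb E\langle We,u\rangle\ge\frac{F(e)}{2\rho}-\frac cSV(e)-c\,\theta^2\,\mathbb E\Delta.$$

Substituting this and (10) into (8), we obtain

$$\mathbb EV(e')\le\Big(1+\frac cS\Big)V(e)-\frac{F(e)}\rho+c\,\theta^3\Big(1+\frac Nd\Big)\mathbb E\Delta.$$

Apply this at $e=e_s$, multiply by $(1+c/S)^{-s}$, and sum over $1\le s\le S$. These factors lie in $[\mathrm e^{-c},1]$, and the decreases $\Delta$ total at most $F(e_1)$. Hence

$$\sum_{s=1}^S\mathbb EF(e_s)\lesssim\mathbb EV(e_1)+\theta^3(1+N/d)\,\mathbb EF(e_1).\tag{11}$$

**The first step.** We fit the leading coordinates exactly, as in the analysis of randomised low-rank approximation by Halko et al. (2011). Write $J=J(e_0)$ and $e_1=e_0-Ht$. Let $\bar t$ be the minimum-norm solution of $\langle H\bar t,\phi_j\rangle=\langle e_0,\phi_j\rangle$ for $j\le m$, with $\bar t=0$ if $m=0$. Lemma 1, in dimension $m$ with $d\ge20m$ unit weights, gives $\|\bar t\|_{(16)}^2\lesssim J/d$.

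The vector $\bar e=e_0-H\bar t$ has no components along $\phi_1,\ldots,\phi_m$, so

$$\|\bar e\|^2\le2J+2\Big\|\sum_{j>m}\lambda_jz_jz_j^{\rm T}\Big\|\,\|\bar t\|^2.$$

Since $m+1-\ell\ge d/40$, we have $d\lambda_{m+1}\le40T$. Lemma 1 and (9) then give $\|\bar e\|_{(8)}^2\lesssim\theta J$. As $F(e_1)\le F(\bar e)$, it follows that $\mathbb EF(e_1)\lesssim\theta J$.

By (2), $\|H(t-\bar t)\|^2\le\rho\|\bar e\|^2$. Hence $\|t\|^2\lesssim\|\bar t\|^2+\|G^{-1}\|\|\bar e\|^2$, and so $\|t\|_{(4)}^2\lesssim\theta^2J/d$. Therefore

$$\mathbb EV(e_1)\le2V(e_0)+2\,\mathbb E\big[\|M\|\|t\|^2\big]\lesssim V(e_0)+\theta^2(1+N/d)J.$$

Inserting both bounds into (11) proves (b). $\square$

## 10 Supplementary: Proofs of Theorems 2–4

In this section $C$ is no longer normalised.

**Proof of Theorem 2, lower bound:** We may assume $\gamma>0$. If $\operatorname{rank}C<20d$, then $e_s\in e_0+\operatorname{ran}C$, so $R_S\ge ST_{20d}(\Sigma)/2\ge Sd\gamma/2$. Since $B_S\le21d\gamma+Sd\gamma$, the claim follows.

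Otherwise let $\Sigma_1=\mathbb E[e_1\otimes e_1\mid H_0]$. The vectors $e_1$ and $e_0$ have the same projection onto $(\operatorname{ran}H_0)^\perp$. By interlacing, the $j$th eigenvalue of $\Sigma_1$ is therefore at least $\mu_{j+d}$. In particular, $\operatorname{tr}(Q\Sigma_1)\ge T_{21d}(\Sigma)=d\gamma$.

Apply Theorem 1(a) to the process started at $e_1$, and average. With $Y=\tau C+\Sigma_1/\gamma$, this gives

$$R_S\gtrsim\mathbb E\operatorname{tr}(\Sigma_1W)+\gamma N=\gamma\,\mathbb E\operatorname{tr}\big(Y(\tau C+1/S)^{-1}\big).$$

Since $Y\succeq\tau C$ and $Y\succeq\Sigma_1/\gamma$,

$$\gamma\operatorname{tr}\big(Y(\tau C+1/S)^{-1}\big)\ge\gamma\operatorname{tr}\big(Y(Y+1/S)^{-1}\big)\ge\sum_{j>d}\frac{\gamma\mu_j}{\mu_j+\gamma/S}\ge\frac12\sum_{j>d}\min(\gamma,S\mu_j).$$

The first $d$ terms of $B_S$ total at most $d\gamma\le\mathbb E\operatorname{tr}\Sigma_1\le2R_S$. $\square$

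**Proof of Theorem 2, upper bound:** Here $C=\Sigma$. Write $\theta=\theta(\Sigma)$. Inequality (4) and the first inequality of (9), with the normalisation undone, give $\gamma\lesssim1/\tau\le2\theta\gamma$. Hence

$$\mathbb EV(e_0)=N/\tau\lesssim\theta\gamma N,\qquad\mathbb EJ(e_0)=m/\tau+T_m(\Sigma)\lesssim\theta d\gamma.$$

Theorem 1(b) gives $R_S(k)\lesssim\theta^5(\gamma N+d\gamma)$.

Now $\gamma N\le\gamma\sum_j\min(1,S\tau\mu_j)\lesssim B_S$. Also $d\gamma\le B_S$. Indeed, if $\mu_{21d}\ge\gamma$ then the first $d$ terms of $B_S$ equal $\gamma$. If not, the terms with $j>21d$ total at least $T_{21d}(\Sigma)=d\gamma$. $\square$

**Proof of Theorem 3:** (a) Rescale so that $C\preceq\Sigma\preceq\Lambda C$. Then $\mathbb EV(e_0)$ and $\mathbb EJ(e_0)$ are at most $\Lambda$ times the values they would take if $e_0$ had covariance $C$. The preceding proof gives $R_S(\kappa)\lesssim\Lambda\,\theta(C)^5B_S(C)$. Finally, $\theta(C)\le\Lambda\theta(\Sigma)$ and $B_S(C)\le B_S(\Sigma)$.

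(b) Let $n=21d$. Given any $2n$-dimensional subspace of $L_2(\mathbb A)$, choose a basis $(\psi_i)$ that is orthonormal for the form of $C_k$, and set $\Phi g=(\langle g,\psi_i\rangle)_{i\le2n}$. Then $\Sigma=I_{2n}$, $\theta(\Sigma)\le2$ and $\gamma=21$. Theorem 2 and the hypothesis give

$$R_S(\kappa)\le\Lambda R_S(k)\lesssim\Lambda d\quad\text{for all }S.\tag{12}$$

In particular $\operatorname{rank}C_\kappa\ge n$, since otherwise $R_S(\kappa)$ would grow linearly.

Let $b_+$ be the supremum of those $b$ for which $C_\kappa\succeq bC_k$ on some $n$-dimensional subspace. Let $b_-$ be the infimum of those $b$ for which $C_\kappa\preceq bC_k$ on some $n$-dimensional subspace. The rank bound gives $b_+>0$, and injectivity of $C_k$ gives $b_-<\infty$.

Suppose $C_\kappa\succeq b_1C_k$ on $E_1$ and $C_\kappa\preceq b_2C_k$ on $E_2$, where $\dim E_1=\dim E_2=n$ and $b_1>b_2>0$. Then $E_1\cap E_2=\{0\}$, and we build $\Phi$ from $E_1\oplus E_2$. The min-max principle gives $\lambda_n\ge b_1$ and $\lambda_{n+1}\le b_2$. So $\alpha\ge20db_1$, and $\tau\lesssim1/b_1$ by (4). Since $\mathbb EF(e_0)=n$, Theorem 1(a) gives

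$$n+R_S(\kappa)\gtrsim\operatorname{tr}W\ge\frac n{\tau b_2+1/S}.$$

Letting $S\to\infty$ and using (12), we get $b_1\lesssim\Lambda b_2$. Hence $0<b_+\le c\Lambda b_-<\infty$.

By the definitions of $b_\pm$, the compact self-adjoint operators $C_\kappa-2b_+C_k$ and $\frac12b_-C_k-C_\kappa$ each have fewer than $n$ positive eigenvalues. On the orthogonal complement of the corresponding eigenvectors, $\frac12b_-C_k\preceq C_\kappa\preceq2b_+C_k$. $\square$

**Proof of Theorem 4:** Let $\hat e_{s+1}$ be the exact minimiser on $e_s+\operatorname{ran}H_s$. All the one-step inequalities above hold for the step from $e_s$ to $\hat e_{s+1}$. By (2), $\mathbb E\|e_{s+1}-\hat e_{s+1}\|^2\le2\epsilon$, and $\mathbb E\|\hat e_{s+1}\|^2\le2r_s$.

We have $\|W\|\le S$ and $N/d\lesssim S$. So replacing $\hat e_{s+1}$ by $e_{s+1}$ changes each of $\mathbb EV$ and $(N/d)\,\mathbb EF_\Pi$ by at most $cS(\sqrt{\epsilon r_s}+\epsilon)$. Over $1\le s\le S$ these errors total at most $c(\sqrt{S^3\epsilon R_S}+S^2\epsilon)$.

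Monotonicity of $F(e_s)$ was used in two places. These bounds become $Sr_{S+1}\le R_S+S^2\epsilon$ and $\sum_{s=1}^S\mathbb E\Delta_s\le r_1+S\epsilon$, where $\Delta_s=F(e_s)-F(\hat e_{s+1})$. For the first step, $\mathbb EV(e_1)\le2\mathbb EV(\hat e_1)+4S\epsilon$ and $r_1\le\mathbb EF(\hat e_1)+\epsilon$. The interlacing argument is unchanged, because $e_1\in e_0+\operatorname{ran}H_0$ still holds.

The proof of Theorem 2 therefore gives, with $\theta=\theta(\Sigma)$,

$$B_S\lesssim R_S(\kappa)+\sqrt{S^3\epsilon R_S(\kappa)}+S^2\epsilon,\qquad R_S(k)\lesssim\theta^5B_S+\sqrt{S^3\epsilon R_S(k)}+\theta^3S^2\epsilon.$$

Young's inequality completes the proof. $\square$
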